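\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\diag{diag}
\DeclareMathOperator\spa{span}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\re{Re}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\Her}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Linear isomorphisms of real, complex and quaternionic\\ rank 1 generated cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear section of the cone of positive semi-definite matrices is rank one generated (ROG) if it is the convex conic hull of its rank 1 elements. Hildebrand proved that linearly isomorphic ROG cones of real symmetric matrices are congruent, and left open the case of complex and quaternionic Hermitian matrices. We show that the statement fails in both cases, and we classify the linear isomorphisms. A simple ROG cone is glued along extreme rays from prime components, and each component carries one of the algebras $\RR,\CC,\HH,\HH\oplus\HH$. The linear isomorphisms onto ROG cones over $\EE\in\{\RR,\CC,\HH\}$, up to congruence, correspond to the homomorphisms from the free product of these algebras to $\EE$, up to conjugation. Homomorphisms to $\EE^{r\times r}$ classify in the same way the definite determinantal representations of the $r$-th power of the determinant of the cone. For a real ROG cone these are all congruent to $X\otimes I_r$. A prime cone has at most two ROG representations over each $\EE$, and this bound is sharp.
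\end{abstract}

\section{Introduction}

Let $\FF$ stand for the reals $\RR$, the complex numbers $\CC$, or the quaternions $\HH$. We write $\Her^n(\FF)$ for the real vector space of Hermitian $n\times n$ matrices over $\FF$, and $\Her^n_+(\FF)$ for the positive semi-definite ones. A {\it spectrahedral cone} over $\FF$ is a set $K=L\cap\Her^n_+(\FF)$, where $L$ is a real linear subspace. Following Hildebrand \cite{Hil}, we call $K$ {\it rank 1 generated} (ROG) if it has the following property.

\begin{property}\label{ROG}
The cone $K$ is the convex conic hull of the rank 1 matrices which it contains.
\end{property}

The main theorem of \cite{Hil}, Theorem 3.18 there, states that two linearly isomorphic ROG cones over $\RR$ are related by a congruence $X\mapsto AXA^T$. Its extension to $\CC$ and $\HH$ is posed as an open problem in \cite[Section 9]{Hil}. The present paper solves this problem, and strengthens the theorem also over $\RR$.

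\subsection{Motivation}

Property \ref{ROG} is studied because of its link to exact semi-definite relaxations of quadratic problems \cite{Hil},\cite{AKW}. Over $\RR$ the ROG cones have been classified by Blekherman, Sinn and Velasco \cite{BSV}. Ito and Louren\c{c}o \cite{IL} extended the notion to hyperbolicity cones and compared the automorphisms of such cones with those of their derivative relaxations. Complex and quaternionic ROG cones include the positive semi-definite block-Toeplitz matrices and all sections of codimension at most 2, respectively 4 \cite[Section 9]{Hil}. We ask how much of the matrix structure of such a cone is determined by its convex geometry. Two lines of earlier work bear on this question.

\medskip

{\bf Matrices with equal principal minors.} The proof in \cite{Hil} recovers a real vector configuration from the absolute values of its maximal minors. This is akin to recovering a matrix from its principal minors. Loewy \cite{Loewy} showed that an irreducible matrix without cuts, i.e., without a pair of complementary off-diagonal blocks of rank 1, is determined by its principal minors up to diagonal similarity and transposition. At a cut one may transpose one side only \cite{AlA}, and Chatterjee, Ghosh, Gurjar and Raj \cite{CGGR} proved that there is no further ambiguity. Villacis \cite{Vil} treats complex subspaces whose Pl\"ucker coordinates have equal absolute values, and identifies cuts with 2-separations of matroids. The idea of decomposing along cuts is taken from these works, and Corollary \ref{cor_complex} below is the counterpart of their results for complex ROG cones.

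These results require a commutative field, and Loewy's theorem has no direct analog over $\HH$. Indeed, $\Her^4(\HH)$ has dimension 28, there are 15 principal minors, and the diagonal unitary group has dimension $12<28-15$. Our proof therefore does not pass through finite configurations. It uses Property \ref{ROG} at a generic supporting hyperplane of the cone.

\medskip

{\bf Determinantal representations of powers.} Netzer and Thom \cite{NT1},\cite{NT2} attach to a hyperbolic polynomial a generalized Clifford algebra, given by generators and relations. For an irreducible polynomial, its finite-dimensional $*$-representations yield the definite determinantal representations of the powers of the polynomial. In degree 2 one is led to the classical Clifford algebras \cite{NT1}. We shall see that for the determinant of a ROG cone of any degree, free products of the four smallest classical Clifford algebras suffice.

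\subsection{Outlook}

Section \ref{sec:prelim} introduces representations of multiplicity $r$ of a ROG cone. In Section \ref{sec:basic} we identify them with linear isomorphisms if $r=1$, and with definite determinantal representations of the $r$-th power of the determinant in general. There we also decompose a ROG cone into prime components.

Section \ref{sec:prime} is the technical core. It shows that in suitable coordinates a representation of a prime cone is determined by its effect on a single matrix entry.

The main result is Theorem \ref{main} in Section \ref{sec:iso}, which classifies the representations of all multiplicities. For a simple ROG cone it has the following consequences.
\begin{itemize}
\item If the cone is real, then every representation, over any of $\RR,\CC,\HH$, is congruent to $X\mapsto X\otimes I_r$. Hildebrand's theorem is the case of real representations with $r=1$.
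\item If the cone is complex and has $k$ prime components without a real form, then its linear isomorphisms onto complex ROG cones fall into exactly $2^k$ congruence classes.
\item Over $\HH$ the congruence classes of linear isomorphisms are the orbits of $SO(3)$ on a product of copies of $S^2$, $SO(3)$ and $O(3)$. A prime cone has at most two classes.
\end{itemize}

In Section \ref{sec:examples} we show that not only the maps, but also their image cones can be non-congruent. Two auxiliary lemmas which do not involve cones are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and the objects to be classified.

\subsection{Notations}

Vectors in $\FF^n$ are columns, and scalars act from the right. Subspaces of $\FF^n$ are $\FF$-subspaces unless they are called real. Linear maps between spaces of matrices, or between real subspaces of $\FF$, are $\RR$-linear. For a subspace $H\subset\FF^n$, let $\cL(H)$ be the space of Hermitian matrices with image in $H$. We set $E_{ii}=e_ie_i^*$, and denote by $z_S$ and $X_S$ the subvector and the principal submatrix with index set $S$.

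Restricting to the image of an element of maximal rank, we may assume that a spectrahedral cone is {\it non-degenerate}, i.e., contains a positive definite matrix. From now on $K\subset\Her^n_+(\FF)$ is a non-degenerate ROG cone. We call $n$ its {\it degree} and set
\[ L=\spa K,\qquad Z=Z(K)=\{z\in\FF^n \,|\, zz^*\in K\}. \]
A face $K\cap\cL(H)$ is again ROG, because the images of positive semi-definite summands lie in the image of their sum. We regard it as a non-degenerate cone on the span of $Z\cap H$.

A {\it frame} is a basis of $\FF^n$ contained in $Z$. Since $Z$ spans $\FF^n$, every independent subset of $Z$ extends to a frame. In the coordinates of a frame, $L$ contains all real diagonal matrices. For $i\ne j$ we then put $V_{ij}=\{X_{ij}\,|\,X\in L\}$, which is a real subspace of $\FF$.

The first of the next two lemmas is known, see \cite[Subsection 3.2]{Hil}.

\begin{lemma}\label{rank}
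Let $X\in K$ have rank $k$, and let $0\ne z\in Z\cap\im X$. Then $X$ is a sum of $k$ rank 1 matrices in $K$, one of which is a positive multiple of $zz^*$.
\end{lemma}

\begin{proof}
The largest $t$ with $X-tzz^*\succeq0$ is positive, and for this $t$ the difference is an element of $K$ of rank $k-1$. If it is nonzero, then its image contains a nonzero vector of $Z$, and we continue by induction.
\end{proof}

\begin{lemma}\label{limit}
In the coordinates of a frame, let $X\in L$ satisfy $X_S=ww^*\ne0$. Then $ww^*$ is a limit of matrices $z_Sz_S^*$ with $z\in Z$.
\end{lemma}

\begin{proof}
Add $\varepsilon>0$ to the diagonal entries of $X$ with index in $S$, and a large number to the others. The result is a positive definite element of $K$. By Lemma \ref{rank}, $ww^*+\varepsilon I$ is a sum of $n$ matrices $z_Sz_S^*$ with $z\in Z$. Along some sequence $\varepsilon\to0$ all summands converge. Their limits are positive semi-definite with sum $ww^*$, so one of them is a positive multiple of $ww^*$.
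\end{proof}

\subsection{Notions of isomorphism}

A {\it linear isomorphism} between convex cones is a linear bijection of their spans which takes one cone onto the other. Non-degenerate spectrahedral cones $K,K'$ over $\FF$ are {\it isomorphic} if $K'=AKA^*$ for an invertible matrix $A$. We shall classify maps rather than their images, and we allow the scalars and the matrix size to change.

\begin{definition}\label{def_rep}
Let $\EE\in\{\RR,\CC,\HH\}$ and $r\ge1$. A {\it representation} of $K$ of {\it multiplicity} $r$ over $\EE$ is a linear map $\rho:L\to\Her^{nr}(\EE)$ such that $\rho(zz^*)$ is positive semi-definite of rank at most $r$ for all $z\in Z$, and $\rho[K]$ contains a positive definite matrix. Representations $\rho,\rho'$ are {\it congruent} if there is an invertible matrix $A$ over $\EE$ with $\rho'(X)=A\rho(X)A^*$ for all $X\in L$.
\end{definition}

A representation takes an element of $K$ of rank $k$ to a positive semi-definite matrix of rank at most $kr$, by Lemma \ref{rank}. It takes every positive definite $X\in K$ to a positive definite matrix, since for each $X_0\in K$ we have $X-\varepsilon X_0\in K$ for small $\varepsilon>0$.

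Fix a frame. The matrices $\rho(E_{ii})$ have rank at most $r$ and a positive definite sum. Hence $\rho$ is congruent to a representation with $\rho(E_{ii})=E_{ii}\otimes I_r$ for all $i$. We call such a representation {\it adapted} to the frame, and denote the $r\times r$ blocks of $\rho(X)$ by $\rho_{ij}(X)$.

\section{Basic properties of representations}\label{sec:basic}

We first show that adapted representations act entry by entry. We then cut a ROG cone into the pieces which will be studied in Section \ref{sec:prime}.

\subsection{Entries and determinants}

\begin{lemma}\label{entries}
Let $\rho$ be adapted to a frame. Then $\rho_{ii}(X)=X_{ii}I$ for all $X\in L$. For $i\ne j$ there is a linear map $g_{ij}:V_{ij}\to\EE^{r\times r}$ such that $\rho_{ij}(X)=g_{ij}(X_{ij})$ and
\begin{equation}\label{isometry}
g_{ij}(v)^*g_{ij}(v)=|v|^2I,\qquad v\in V_{ij}.
\end{equation}
If $1,i,j$ are distinct, then
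\begin{equation}\label{cubic}
P+P^*=2\re(\bar X_{i1}X_{ij}X_{j1})I\qquad\mbox{for }P=\rho_{i1}(X)^*\rho_{ij}(X)\rho_{j1}(X).
\end{equation}
If $z\in Z$ and $z_k=1$, then for all $i,j$
\begin{equation}\label{rankone}
\rho_{ij}(zz^*)=\rho_{ik}(zz^*)\rho_{jk}(zz^*)^*.
\end{equation}
\end{lemma}

\begin{proof}
Partition
\[ X=\begin{pmatrix}X_{11}&b^*\\ b&C\end{pmatrix},\qquad \rho(X)=\begin{pmatrix}\rho_{11}(X)&\hat b^*\\ \hat b&\hat C\end{pmatrix}, \]
and suppose first that $C\succ0$. Then $\hat C\succ0$, because $X+tE_{11}\succ0$ for large $t$. With $\sigma=X_{11}-b^*C^{-1}b$, the matrix $X-\sigma E_{11}$ lies in $K$ and has rank $n-1$. Its image under $\rho$ has rank at most $(n-1)r$, which is the size of $\hat C$. Therefore
\begin{equation}\label{schur}
\rho_{11}(X)-\hat b^*\hat C^{-1}\hat b=(X_{11}-b^*C^{-1}b)I.
\end{equation}

Now let $X\in L$ be arbitrary and $\Delta=\diag(\delta_2,\dots,\delta_n)\succ0$. For large $t$ we may apply \eqref{schur} with $C+t\Delta^{-1}$ in place of $C$. The inverse of this matrix is $t^{-1}\Delta-t^{-2}\Delta C\Delta+O(t^{-3})$, and similarly on the left-hand side. Comparing the coefficients of $1$, of $t^{-1}\delta_i$, and of $t^{-2}\delta_i\delta_j$, we get $\rho_{11}(X)=X_{11}I$, $\rho_{i1}(X)^*\rho_{i1}(X)=|X_{i1}|^2I$, and \eqref{cubic}. In particular, $\rho_{i1}(X)$ vanishes whenever $X_{i1}$ does, so it is a linear function of $X_{i1}$. The index 1 can be replaced by any other index.

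Finally, \eqref{rankone} holds because $\rho(zz^*)$ has rank at most $r$ and its $k$-th diagonal block is $I_r$.
\end{proof}

The next lemma explains Definition \ref{def_rep}. Over $\HH$, $\det$ denotes the Moore determinant. As over $\RR$ and $\CC$, it is a polynomial on $\Her^n$, equals the product of the eigenvalues, and satisfies $\det(AXA^*)=\det(AA^*)\det X$.

\begin{lemma}\label{meaning}
(a) The representations of multiplicity 1 over $\EE$ are exactly the linear isomorphisms of $K$ onto non-degenerate ROG cones over $\EE$.

(b) A linear map $\rho:L\to\Her^{nr}(\EE)$ is a representation if and only if $\rho(X_0)\succ0$ for some positive definite $X_0\in K$, and $\det\rho(X)=c(\det X)^r$ on $L$ for some $c>0$.
\end{lemma}

\begin{proof}
(a) The extreme rays of a ROG cone are those generated by its rank 1 matrices. By Lemma \ref{rank}, the rank of an element is thus the least number of extreme elements of which it is the sum. Hence a linear isomorphism between ROG cones preserves rank and degree, and is a representation.

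Conversely, a representation $\rho$ is injective by Lemma \ref{entries}. Let $X\in L\setminus K$. The open segment from $X$ to a positive definite element of $K$ contains a singular element of $K$, whose image is singular. So $\rho(X)$ is not positive semi-definite. Thus $\rho[K]$ is a spectrahedral cone, and for $r=1$ it is ROG.

(b) Let $\rho$ be an adapted representation. By \eqref{schur}, the ratio $\det\rho(X)/(\det X)^r$ on positive definite $X\in K$ does not depend on $X_{11}$, and likewise not on the other diagonal entries. Its value at $X+tI$ tends to 1 as $t\to\infty$, so it equals 1. For the converse we may assume, after congruences, that $X_0=I$ and $\rho(I)=I$. Then $\det(tI-\rho(X))=\det(tI-X)^r$. So $\rho(X)$ has the eigenvalues of $X$, each repeated $r$ times.
\end{proof}

\subsection{Cuts and prime components}

\begin{definition}
A {\it cut} of $K$ is a pair of proper subspaces $H_1,H_2\subset\FF^n$ such that $Z\subset H_1\cup H_2$ and $\dim(H_1\cap H_2)\le1$. The cone is {\it simple} if it has no cut with $H_1\cap H_2=0$. It is {\it prime} if $n\ge2$ and it has no cut at all.
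\end{definition}

Given a cut, put $K_i=K\cap\cL(H_i)$, $L_i=\spa K_i$, $n_i=\dim H_i$. Then $H_1+H_2=\FF^n$ and $K=K_1+K_2$. If $H_1\cap H_2=0$, then $K$ is the direct sum of $K_1$ and $K_2$. By Lemma \ref{entries}, every representation of $K$ is then congruent to a direct sum of representations of $K_1$ and $K_2$ of the same multiplicity. The summands are unique up to congruence, being the restrictions to the two faces. It is therefore enough to study simple cones.

\begin{lemma}\label{cut}
Let $H_1,H_2$ be a cut of a simple cone $K$. Then $H_1\cap H_2$ is spanned by a nonzero vector $c\in Z$, and $L_1\cap L_2=\RR cc^*$. Each $K_i$ is non-degenerate on $H_i$ and simple, and $2\le n_i<n$.
\end{lemma}

\begin{proof}
By simplicity, $H_1\cap H_2=c\FF$ for some $c\neq0$. So $n_1+n_2=n+1$, which gives the bounds on $n_i$. If $Z\cap H_1$ spanned a proper subspace $H_1'$ of $H_1$, then $H_1',H_2$ would be a cut with zero intersection. Hence $K_1$, and likewise $K_2$, is non-degenerate.

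Extend a frame of $K_2$ to a frame of $K$. The $n_1-1$ new vectors lie in $H_1$. Summing the corresponding rank 1 matrices, we get $X_i\in K_i$ such that $X_1+X_2\succ0$ and $X_1$ has rank $n_1-1$. Choose $z\in Z\cap H_1$ outside $\im X_1$. For small $\varepsilon>0$ we have $X_1+X_2-\varepsilon zz^*=Y_1+Y_2$ with $Y_i\in K_i$. The matrix $X_1-\varepsilon zz^*-Y_1=Y_2-X_2$ lies in $L_1\cap L_2\subset\RR cc^*$. It is nonzero, because $X_1-\varepsilon zz^*$ is not positive semi-definite. Thus $c\in Z$.

If $K_1$ had a cut $H',H''$ with zero intersection, say with $c\in H''$, then $H'$ and $H''+H_2$ would form such a cut of $K$. So $K_1$, and likewise $K_2$, is simple.
\end{proof}

In the language of \cite[Subsection 4.3]{Hil}, $K$ is an intertwining of $K_1$ and $K_2$ along an extreme ray. By repeated cutting, a simple cone of degree at least 2 becomes a sum of finitely many prime faces, which we call its {\it prime components}. They do not depend on the choice of the cuts. Indeed, a prime face of $K$ lies in exactly one of $K_1,K_2$, since otherwise it would inherit a cut. So the prime components are the maximal prime faces. A cone of degree 1 has no prime components.

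\section{The structure of prime cones}\label{sec:prime}

Throughout this section $K$ is simple and $n\ge2$. We choose a frame whose first coordinate defines a generic supporting hyperplane. We then use $3\times3$ principal submatrices to pass information from one entry of the first column to another.

\subsection{Generic frames}

\begin{lemma}\label{nonzero}
For nonzero $x,z\in Z$, the rational function $X\mapsto z^*X^{-1}x$ does not vanish identically on $L$.
\end{lemma}

\begin{proof}
This is clear if $x,z$ are proportional. Otherwise choose a frame with $x=e_1$, $z=e_2$. The graph with edges $\{i,j\}$ for $V_{ij}\ne0$ is connected, because $K$ is simple. Take a shortest path from 2 to 1, of length $m$, and a matrix $X\in L$ whose entries along this path are nonzero. For real diagonal $\Delta\succ0$ and small $\varepsilon$ we have $(\Delta^{-1}-\varepsilon X)^{-1}=\sum_k\varepsilon^k\Delta(X\Delta)^k$. If the function vanished, then the $(2,1)$ entry of $(X\Delta)^{m-1}X$ would vanish for all such $\Delta$, and hence for all real diagonal $\Delta$. Let $\Delta$ have ones at the inner vertices of the path and zeros elsewhere. Since the path is shortest, the entry is then the product of the entries of $X$ along the path, which is nonzero.
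\end{proof}

\begin{lemma}\label{generic}
There is a frame in which, with $V_j=V_{j1}$, the following holds.
\begin{itemize}
\item[(G1)] The matrices $zz^*$ with $z\in Z$, $z_1=1$ span $L$.
\item[(G2)] The map $L\to V_2\times\dots\times V_n$, $X\mapsto(X_{21},\dots,X_{n1})$, is surjective.
\item[(G3)] If $1,i,j$ are distinct and $X\in L$ satisfies $X_{i1}=X_{j1}=0$, then $X_{ij}V_j\subset V_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a nonzero $x\in Z$. On the positive definite elements of $L$ consider the map
\[ \kappa(X)=\frac{X^{-1}x}{x^*X^{-1}x}\in\FF^n, \]
which is rational in real coordinates. Let $Y$ be the real Zariski closure of its image. Then $Y$ is irreducible, and its dimension is the generic rank of the differential $d\kappa$. Outside a proper algebraic subset of $Y$, the Zariski tangent space has dimension $\dim Y$ \cite[Sections 2.8, 3.3]{BCR}. Hence for all $X$ in a dense open set, the image of $d\kappa_X$ is the whole Zariski tangent space of $Y$ at $\kappa(X)$.

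Choose finitely many nonzero $z\in Z$ such that the matrices $zz^*$ span $L$. By Lemma \ref{nonzero} there is an $X_0$ in the above open set with $z^*X_0^{-1}x\ne0$ for all these $z$. By Lemma \ref{rank}, after rescaling $x$ there is a frame in which $x=e_1$ and $X_0=I$. The passage to this frame changes $\kappa$ only by an invertible linear map. The chosen vectors now have $z_1\ne0$, which proves (G1).

With $X$ partitioned as in the proof of Lemma \ref{entries}, we have $\kappa(X)=(1,-C^{-1}b)$. Let $W\subset\FF^{n-1}$ be the real space of all columns $b$ of matrices in $L$. Differentiating at $I$, we find that the Zariski tangent space of $Y$ at $e_1$ is $\{0\}\times W$.

Let $S\subset\{2,\dots,n\}$, and let $X\in L$ satisfy $X_S\succ0$. We may make $X$ positive definite by increasing the diagonal entries outside $S$. Letting these entries tend to infinity, we see that $Y$ contains the point $\kappa_S(X)$ with first coordinate 1, with coordinates $-X_S^{-1}b_S$ on $S$, and with zeros elsewhere. Suppose that in addition $b_S=0$, and let $X'\in L$ have column $b'$. Then $\varepsilon\mapsto\kappa_S(X+\varepsilon X')$ is a smooth curve in $Y$ through $e_1$, and its velocity lies in the tangent space. Thus
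\begin{equation}\label{tangent}
X_S^{-1}b'_S,\mbox{ extended by zeros, lies in $W$ for every }b'\in W.
\end{equation}
For $S=\{j\}$ and $X=I$ this gives (G2). For (G3) let $S=\{i,j\}$ and $u=X_{ij}$. We may change the diagonal of $X$ so that
\[ X_S=\begin{pmatrix}1&u\\ \bar u&1+|u|^2\end{pmatrix},\qquad X_S^{-1}=\begin{pmatrix}1+|u|^2&-u\\ -\bar u&1\end{pmatrix}. \]
By (G2) we may take $b'_S=(0,v)^T$ with any $v\in V_j$. Then \eqref{tangent} gives $uv\in V_i$.
\end{proof}

\subsection{Pairs of coordinates}

We fix a frame as in Lemma \ref{generic}, and let the indices $i,j,k$ range over $\{2,\dots,n\}$. By (G1) all $V_j$ are nonzero. Put
\[ M=\{y=(y_2,\dots,y_n)\,|\,(1,y)\in Z\}. \]
By Lemma \ref{limit} with $S=\{1,j\}$, the values $y_j$, $y\in M$, are dense in $V_j$.

For $i\ne j$ define the real subspace $U_{ij}=\{X_{ij}\,|\,X\in L,\ X_{i1}=X_{j1}=0\}$. Its conjugate is $U_{ji}$. So by (G3) every nonzero $u\in U_{ij}$ satisfies
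\begin{equation}\label{uV}
uV_j=V_i,\qquad \bar uV_i=V_j.
\end{equation}
By (G2) there are linear maps $\lambda:V_i\to V_{ij}$ and $\mu:V_j\to V_{ij}$ with the following property: a triple $(w,v,q)\in V_i\times V_j\times\FF$ equals $(X_{i1},X_{j1},X_{ij})$ for some $X\in L$ if and only if $q-\lambda(w)-\mu(v)\in U_{ij}$. By Lemma \ref{limit} with $S=\{1,i,j\}$, the closure of $\{(y_i,y_j)\,|\,y\in M\}$ is therefore
\begin{equation}\label{Mij}
M_{ij}=\{(w,v)\in V_i\times V_j\,|\,w\bar v-\lambda(w)-\mu(v)\in U_{ij}\}.
\end{equation}

Suppose that $U_{ij}=0$. Let $\Omega_{ij}$ be the set of $v\in V_j$ for which $w\mapsto w\bar v-\lambda(w)$ is injective on $V_i$. It is Zariski open and contains all $v$ of large norm. For $v\in\Omega_{ij}$ let $\varphi_{ij}(v)\in V_i$ be the least squares solution of $w\bar v-\lambda(w)=\mu(v)$. This is a rational function without poles on $\Omega_{ij}$. It is an exact solution for a dense set of $v$, and hence for all $v\in\Omega_{ij}$. Thus over $\Omega_{ij}$ the set $M_{ij}$ is the graph of $\varphi_{ij}$.

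\begin{definition}
We write $i\to j$ if $U_{ij}\ne0$, or if $U_{ij}=0$ and $\varphi_{ij}$ is not constant. We call $i,j$ {\it separated} if there are $a,b\in\FF$ such that every $y\in M$ satisfies $y_i=a$ or $y_j=b$.
\end{definition}

\begin{lemma}\label{arrows}
(a) Let $i\to j$, let $a\in\FF$, and let $O\subset V_j$ be nonempty and Zariski open. Then there is $y\in M$ with $y_i\ne a$ and $y_j\in O$.

(b) Distinct indices $i,j$ are separated if and only if neither $i\to j$ nor $j\to i$.
\end{lemma}

\begin{proof}
(a) If $U_{ij}=0$, take $y\in M$ with $y_j$ in the nonempty open set $\{v\in O\cap\Omega_{ij}\,|\,\varphi_{ij}(v)\ne a\}$.

Now let $0\ne u\in U_{ij}$, and suppose the claim is false. Then $M_{ij}$ has no point $(w,v)$ with $w\ne a$ and $v\in O$. By density, $(a,v)\in M_{ij}$ for all $v\in V_j$. So the condition in \eqref{Mij} can be rewritten as
\[ (w-a)\bar v-\lambda(w-a)\in U_{ij}. \]
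Let $h$ be a nonzero real polynomial on $V_j$ which vanishes outside $O$, and let $(w,v)\in M_{ij}$ with $w\ne a$. Replacing $v$ by $v+t\bar u(w-a)\in V_j$, $t\in\RR$, changes the left-hand side by $t|w-a|^2u$, and so gives again a point of $M_{ij}$. Hence $h$ vanishes on this line, and its leading form vanishes at $\bar u(w-a)$. Such $w$ are dense in $V_i$. By \eqref{uV} the leading form of $h$ is zero, a contradiction.

(b) If $i\to j$, then (a) with $O=V_j\setminus\{b\}$ shows that $i,j$ are not separated. Suppose that there is no arrow between $i$ and $j$. Then $U_{ij}=0$, and $\varphi_{ij},\varphi_{ji}$ are constants $a,b$. So $M_{ij}$ contains all points $(a,v)$ and $(w,b)$. This gives $\mu(v)=a\bar v$, $\lambda(w)=w\bar b$, and $a\bar b=\lambda(a)=0$. The equation of $M_{ij}$ becomes $(w-a)(\bar v-\bar b)=0$, and $i,j$ are separated.
\end{proof}

For an adapted representation $\rho$ write $g_j=g_{j1}$, and define a linear map
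\[ \Gamma_j^\rho:V_j\otimes_\RR V_j\to\EE^{r\times r},\qquad v\otimes v'\mapsto g_j(v)^*g_j(v'). \]
It determines $g_j$ up to a unitary left factor. The next lemma shows that this information travels along arrows.

\begin{lemma}\label{transfer}
If $i\to j$, then there is a linear map $\tau:V_j\otimes V_j\to V_i\otimes V_i$ such that $\Gamma_j^\rho=\Gamma_i^\rho\circ\tau$ for all adapted representations $\rho$, of every multiplicity and over every $\EE$.
\end{lemma}

\begin{proof}
It suffices to find a nonzero $u\in V_{ij}$, independent of $\rho$, such that $uV_j\subset V_i$ and
\begin{equation}\label{mult}
g_i(uv)=g_{ij}(u)g_j(v),\qquad v\in V_j,
\end{equation}
because by \eqref{isometry} we may then take $\tau(v\otimes v')=|u|^{-2}\,uv\otimes uv'$. We do this in all cases but one.

Let $0\ne u\in U_{ij}$. Take $X\in L$ with $X_{i1}=uv$, $X_{j1}=v$, and $X'\in L$ with $X'_{i1}=X'_{j1}=0$, $X'_{ij}=u$. Subtracting \eqref{cubic} for $X$ from \eqref{cubic} for $X+X'$, we get $P+P^*=2|uv|^2I$ for $P=g_i(uv)^*g_{ij}(u)g_j(v)$. By \eqref{isometry}, the difference $N$ of the two sides of \eqref{mult} then satisfies $N^*N=0$.

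Now let $U_{ij}=0$, and fix a nonzero $v\in V_j$. The set
\[ T_v=\{w\in V_i\,|\,w\bar v\in V_{ij},\ g_i(w)g_j(v)^*=g_{ij}(w\bar v)\} \]
is a real subspace. By \eqref{rankone} and continuity, it contains every $w$ such that $(w,tv)\in M_{ij}$ for some $t>0$. In particular, it contains $w_t=\varphi_{ij}(tv)$ for large $t$. The equation
\begin{equation}\label{wt}
w_t\bar v-t^{-1}\lambda(w_t)=\mu(v)
\end{equation}
shows that $w_t$ stays bounded and tends to $|v|^{-2}\mu(v)v$ as $t\to\infty$. So this limit lies in $T_v$. Hence $Q(v)=\mu(v)v$ is a quadratic map from $V_j$ to $V_i$, and
\[ g_i(Q(v))=g_{ij}(\mu(v))\,g_j(v),\qquad v\in V_j. \]
If $Q$ is not of the form $Q(v)=|v|^2a$, then Lemma \ref{factor} in the Appendix provides $\tau$.

Finally let $Q(v)=|v|^2a$ with $a\in V_i$, so that $\mu(v)=a\bar v$. Put $u=\lambda(a)$. If $u$ were zero, then $\varphi_{ij}$ would be the constant $a$. So $u\ne0$. By \eqref{wt} we have $t(w_t-a)\bar v=\lambda(w_t)\to u$. Since $w_t$ and $a$ lie in $T_v$, so does $|v|^{-2}uv=\lim t(w_t-a)$. This is \eqref{mult}.
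\end{proof}

\subsection{Existence of a root}

\begin{lemma}\label{root}
If $K$ is prime, then there is an index $s$ from which every index $j\in\{2,\dots,n\}$ can be reached by a chain of arrows, possibly of length zero.
\end{lemma}

\begin{proof}
Join two indices by an edge if they are not separated. We first show that this graph is connected. Otherwise Lemma \ref{cross} in the Appendix gives a partition of $\{2,\dots,n\}$ into nonempty sets $P,Q$ and a vector $c$ such that every $y\in M$ satisfies $y_P=c_P$ or $y_Q=c_Q$. Pass to the basis $(1,c),e_2,\dots,e_n$ of $\FF^n$. By (G1), every matrix in $L$ then has a zero block in the position $(P,Q)$. So every $z\in Z$ satisfies $z_P=0$ or $z_Q=0$ in this basis. These two subspaces form a cut, which is impossible.

For an index $s$ let ${\cal R}(s)$ be the set of indices reachable from $s$, and choose $s$ such that ${\cal R}(s)$ is maximal under inclusion. Suppose it is not the whole index set. Then there is an edge between some $j\in{\cal R}(s)$ and some $k\notin{\cal R}(s)$. Choose it such that the shortest chain from $s$ to $j$ is as short as possible. There is no arrow $j\to k$. So $U_{kj}=0$, and $k\to j$ by Lemma \ref{arrows}(b). We have $j\ne s$, since otherwise ${\cal R}(k)$ would be strictly larger than ${\cal R}(s)$.

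Let $i\to j$ be the last arrow of a shortest chain from $s$ to $j$, and let $a,b\in\FF$. The set $O=\{v\in\Omega_{kj}\,|\,\varphi_{kj}(v)\ne b\}$ is nonempty and Zariski open. By Lemma \ref{arrows}(a) there is $y\in M$ with $y_i\ne a$ and $y_j\in O$, and then $y_k=\varphi_{kj}(y_j)\ne b$. Thus $i$ and $k$ are not separated. This contradicts the choice of the edge, because $i$ is closer to $s$ than $j$.
\end{proof}

\section{Isomorphisms and linear isomorphisms}\label{sec:iso}

We now construct one linear map from which all representations of a simple cone arise by specialization. This is done first for prime cones and then in general.

\subsection{Prime cones}

Let $D$ be a real associative unital algebra with involution. By a {\it module} of $D$ we mean a unital $*$-homomorphism of real algebras $\pi:D\to\EE^{r\times r}$. Modules $\pi,\pi'$ are {\it equivalent} if $\pi'=\alpha\pi\alpha^*$ for a unitary $\alpha\in\EE^{r\times r}$. We apply modules entrywise to matrices over $D$.

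\begin{definition}
A linear map $R:L\to\Her^n(D)$ is {\it universal} for $K$ if the following holds for all $\EE$ and $r$.
\begin{itemize}
\item[(U1)] For every nonzero $z\in Z$ there is an invertible matrix $B$ over $D$ with $R(zz^*)=BE_{11}B^*$.
\item[(U2)] For every module $\pi$ the map $\pi\circ R$ is a representation of $K$, and every representation is congruent to one of these.
\item[(U3)] If $\pi'\circ R=A(\pi\circ R)A^*$ with $A$ invertible, then $A=I_n\otimes\alpha$ and $\pi'=\alpha\pi\alpha^*$ for a unitary $\alpha$.
\end{itemize}
\end{definition}

A universal map induces a bijection between equivalence classes of modules and congruence classes of representations. If $R$ is universal and $B$ is invertible over $D$, then $BRB^*$ is universal too. For (U3), note that $\pi'(B)^{-1}A\pi(B)=I_n\otimes\alpha$ and $\pi'=\alpha\pi\alpha^*$ imply $A=I_n\otimes\alpha$.

\begin{theorem}\label{prime}
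Every prime ROG cone has a universal map over one of the algebras $\RR$, $\CC$, $\HH$, $\HH\oplus\HH$, with conjugation as involution.
\end{theorem}

\begin{proof}
Take a frame as in Lemma \ref{generic} and an index $s$ as in Lemma \ref{root}. Choose unit vectors $v_j\in V_j$, and extend $f_0=v_s$ to an orthonormal basis $f_0,\dots,f_{d-1}$ of $V_s$. Let ${\cal C}$ be the Clifford algebra with anticommuting generators $\epsilon_1,\dots,\epsilon_{d-1}$, where $\epsilon_a^2=-1$ and $\epsilon_a^*=-\epsilon_a$, and put $\epsilon_0=1$. For $d=1,2,3,4$ this algebra is $\RR,\CC,\HH,\HH\oplus\HH$, respectively.

Call an adapted representation {\it normalized} if $g_j(v_j)=I$ for all $j\ge2$. By \eqref{isometry}, every adapted representation can be normalized by a block-diagonal unitary congruence. Let $\rho$ be normalized. Polarizing \eqref{isometry}, we see that $g_s(f_1),\dots,g_s(f_{d-1})$ are skew-Hermitian, anticommute, and have square $-I$. So $\epsilon_a\mapsto g_s(f_a)$ defines a module $\pi_\rho$ of ${\cal C}$, and $\Gamma_s^\rho(f_a\otimes f_b)=\pi_\rho(\epsilon_a^*\epsilon_b)$.

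We have $g_j(v)=\Gamma_j^\rho(v_j\otimes v)$. Applying Lemma \ref{transfer} along a chain from $s$ to $j$, we obtain linear maps $\gamma_j:V_j\to{\cal C}$, independent of $\rho$, with $g_j=\pi_\rho\circ\gamma_j$. For $z\in Z$ with $z_1=1$ put $\gamma(z)=(1,\gamma_2(z_2),\dots,\gamma_n(z_n))^T$. By \eqref{rankone},
\[ \rho(zz^*)=\pi_\rho(\gamma(z)\gamma(z)^*). \]
By (G1) we can choose a basis of $L$ among these matrices $zz^*$. Define a linear map $R$ by $R(zz^*)=\gamma(z)\gamma(z)^*$ on this basis. Then $\rho=\pi_\rho\circ R$ for every normalized $\rho$.

Let $D$ be the quotient of ${\cal C}$ by the intersection of the kernels of all $\pi_\rho$, over all $\EE$ and $r$. It is nonzero, because the identity map of $L$ is a representation. So $D$ is one of the four algebras in the statement. We now regard $R$ as a map to $\Her^n(D)$. An identity in $D$ holds as soon as it holds after applying every $\pi_\rho$. Hence Lemma \ref{entries} and the normalization give:
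\begin{itemize}
\item[(i)] $R(E_{ii})=E_{ii}$ for $i=1,\dots,n$;
\item[(ii)] if $z\in Z$ and $z_k=1$, then the $k$-th column $u$ of $R(zz^*)$ satisfies $u_k=1$ and $R(zz^*)=uu^*$;
\item[(iii)] $R(X)_{j1}=1$ if $X_{j1}=v_j$, and $R(X)_{s1}=\epsilon_a$ if $X_{s1}=f_a$.
\end{itemize}
A vector with an entry 1 is a column of an invertible matrix, so (ii) gives (U1). By (i) and (ii), $\pi\circ R$ is a representation for every module $\pi$ of $D$. This completes (U2). If $\pi'\circ R=A(\pi\circ R)A^*$, then by (i) we have $A=\diag(\alpha_1,\dots,\alpha_n)$ with unitary blocks. By (iii) all $\alpha_j$ equal $\alpha_1$, and $\pi'(\epsilon_a)=\alpha_1\pi(\epsilon_a)\alpha_1^*$. This is (U3).
\end{proof}

We call $D$ the {\it algebra of the prime cone}. It is a linear invariant, since it can be read off from the representations of multiplicity 1. There is one over $\RR$ exactly if $D=\RR$, and one over $\CC$ exactly if $D=\RR$ or $\CC$. Over $\HH$ there are two congruence classes if $D=\HH\oplus\HH$, and one otherwise. For $n=2$ every module of ${\cal C}$ gives a representation, so that $D={\cal C}$. In particular, all four algebras occur.

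\subsection{Simple cones}

The {\it free product} $D_1*\dots*D_m$ is the real unital algebra with involution which is generated by $D_1,\dots,D_m$, with no relations between different factors. Its modules are the tuples $(\pi_1,\dots,\pi_m)$ of modules $\pi_k:D_k\to\EE^{r\times r}$, and equivalence is simultaneous conjugation. The empty free product is $\RR$.

\begin{theorem}\label{main}
Let $K$ be a simple ROG cone over $\RR$, $\CC$ or $\HH$, and let $D_1,\dots,D_m\in\{\RR,\CC,\HH,\HH\oplus\HH\}$ be the algebras of its prime components. Then $K$ has a universal map $R$ over $D=D_1*\dots*D_m$.

In particular, for all $\EE$ and $r$ the congruence classes of representations of $K$ of multiplicity $r$ over $\EE$ are in bijection with the tuples of modules $\pi_k:D_k\to\EE^{r\times r}$, $k=1,\dots,m$, up to simultaneous unitary conjugation. The restriction of a representation to the $k$-th prime component corresponds to the class of $\pi_k$.
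\end{theorem}

\begin{proof}
We use induction on $n$. The case $n=1$ is trivial, and the prime case is Theorem \ref{prime}. Otherwise take a cut, with $c,K_i,L_i,n_i$ as in Lemma \ref{cut}. By induction $K_1,K_2$ have universal maps $R_1,R_2$, over algebras whose free product is $D$. By (U1) we may replace them by congruent maps such that $R_1(cc^*)=E_{n_1n_1}$ and $R_2(cc^*)=E_{11}$. Define
\[ R(X_1+X_2)=\begin{pmatrix}R_1(X_1)&0\\0&0\end{pmatrix}+\begin{pmatrix}0&0\\0&R_2(X_2)\end{pmatrix}\in\Her^n(D),\qquad X_i\in L_i. \]
The two blocks overlap in the position $(n_1,n_1)$, and $R$ is well-defined because $L_1\cap L_2=\RR cc^*$. Since $Z\subset H_1\cup H_2$, the map $R$ satisfies (U1), and $\pi\circ R$ is a representation for every module $\pi$. Let $W_1,W_2\subset\EE^{nr}$ be spanned by the first $n_1r$ and by the last $n_2r$ basis vectors, respectively.

Let $\rho$ be a representation of $K$. Choose a frame of $K$ with $c$ in position $n_1$, whose first $n_1$ vectors form a frame of $K_1$ and whose last $n_2$ vectors form a frame of $K_2$. We may assume that $\rho$ is adapted to it. By Lemma \ref{entries}, $\rho$ restricts to a representation of $K_i$ on $W_i$. This restriction equals $A_i(\psi_i\circ R_i)A_i^*$ for a module $\psi_i$ and an invertible map $A_i$ of $W_i$. Evaluation at $cc^*$ shows that $A_i$ maps $W_1\cap W_2$ to itself by a unitary matrix $\alpha_i$. Replace $\psi_i$ by $\alpha_i\psi_i\alpha_i^*$ and $A_i$ by $A_i(I_{n_i}\otimes\alpha_i^*)$. Then both $A_i$ are the identity on $W_1\cap W_2$, and they combine to an invertible map $A$ of $\EE^{nr}$. With $\pi=(\psi_1,\psi_2)$ we get $\rho=A(\pi\circ R)A^*$. This proves (U2).

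Suppose that $\pi'\circ R=A(\pi\circ R)A^*$. For both representations, $W_i$ is the image of the matrix assigned to a relative interior point of $K_i$. So $A$ preserves $W_i$. By (U3) for $R_i$, it acts there as $I_{n_i}\otimes\alpha_i$, where $\alpha_i$ is unitary and conjugates $\pi$ to $\pi'$ on the $i$-th of the two free factors. Comparison on $W_1\cap W_2$ gives $\alpha_1=\alpha_2$, which proves (U3). The assertion on restrictions is clear from the construction of $R$.
\end{proof}

\subsection{Real, complex and quaternionic matrices}

Together with Lemma \ref{meaning}, the theorem gives the following results.

\begin{corollary}\label{cor_real}
Let $K$ be a non-degenerate ROG cone of real symmetric matrices. Let $\rho:L\to\Her^{nr}(\EE)$ be linear, positive definite at some interior point of $K$, and such that $\det\rho(X)=c(\det X)^r$. Then $\rho(X)=A(X\otimes I_r)A^*$ for an invertible matrix $A$ over $\EE$. In particular, every linear isomorphism of $K$ onto a non-degenerate real, complex or quaternionic ROG cone is a congruence.
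\end{corollary}

\begin{proof}
We may assume that $K$ is simple. All its prime components are real, so $D=\RR$. This algebra has just one module for given $\EE$ and $r$.
\end{proof}

\begin{corollary}\label{cor_complex}
Let $K$ be a simple complex ROG cone, and let $k$ be the number of its prime components which are not isomorphic to a cone of real matrices. A linear isomorphism of $K$ onto a non-degenerate complex ROG cone has on each prime component the form $X\mapsto AXA^*$ or $X\mapsto AX^TA^*$. On the $k$ non-real components the two forms exclude each other. Each of the $2^k$ choices occurs and determines the isomorphism up to congruence.
\end{corollary}

\begin{proof}
The algebra of each component admits a homomorphism to $\CC$, so it is $\RR$ or $\CC$. By Theorem \ref{prime} it is $\RR$ exactly if the component is isomorphic to a real cone. There is one module $\RR\to\CC$. There are two modules $\CC\to\CC$, and exchanging them transposes the representation of the component. Conjugation by unitary $1\times1$ matrices acts trivially.
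\end{proof}

\begin{corollary}\label{cor_quat}
Let $K$ be a simple ROG cone having $a,b,c$ prime components with algebra $\CC,\HH,\HH\oplus\HH$, respectively. The congruence classes of linear isomorphisms of $K$ onto non-degenerate quaternionic ROG cones are in bijection with the orbits of the diagonal left action of $SO(3)$ on
\[ (S^2)^a\times SO(3)^b\times O(3)^c. \]
All these isomorphisms are congruences if and only if $c=0$ and $a+b\le1$. There are two classes if $(a,b,c)=(0,0,1)$, and a continuum in all remaining cases.
\end{corollary}

\begin{proof}
A module $\CC\to\HH$ is given by an imaginary unit quaternion. A module $\HH\to\HH$ is an automorphism, i.e., an element of $SO(3)$. A module $\HH\oplus\HH\to\HH$ is one of the two projections followed by an automorphism. These form two copies of $SO(3)$, which we identify with the components of $O(3)$. Conjugation by unit quaternions is the left action of $SO(3)$. If $a+b+c\ge2$, then the product maps equivariantly onto $S^2\times S^2$, where the angle is an invariant.
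\end{proof}

\section{Examples of non-isomorphic ROG cones}\label{sec:examples}

Non-congruent linear isomorphisms may have isomorphic images. In this section we show that each of the three sources of ambiguity found above also produces non-isomorphic cones. All examples come from the following construction, a variant of the intertwinings of \cite{Hil}.

\begin{lemma}\label{attach}
Let $K_0\subset\Her_+^m(\FF)$ be a non-degenerate ROG cone, and let $P_1,\dots,P_k\subset Z(K_0)$ be real subspaces. Let $K$ consist of the positive semi-definite matrices $\begin{pmatrix}C&B\\B^*&\Delta\end{pmatrix}$ such that $C\in\spa K_0$, $\Delta$ is diagonal of size $k$, and the $l$-th column $b_l$ of $B$ lies in $P_l$. Then $K$ is ROG, and $Z(K)$ is the union of $Z(K_0)$ and the sets $(P_l+\RR e_{m+l})\FF$.
\end{lemma}

\begin{proof}
A vector of $Z(K)$ has at most one nonzero entry among the last $k$, and scaling this entry to 1 gives the description of $Z(K)$. Let $X\in K$. If $\Delta_{ll}=0$, then $b_l=0$. For all other $l$ subtract $\Delta_{ll}^{-1}z_lz_l^*$ from $X$, where $z_l=b_l+\Delta_{ll}e_{m+l}$. What remains is a Schur complement. It is positive semi-definite and lies in $\spa K_0$, hence in $K_0$.
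\end{proof}

The first example builds on the cross-ratio invariant of \cite[Subsection 5.2 and Section 9]{Hil}.

\begin{example}
{\it For every $k\ge1$ there are $2^k$ linearly isomorphic, pairwise non-isomorphic complex ROG cones of degree $3k+3$.}

Let $K_0$ be the cone of tridiagonal matrices in $\Her_+^{k+1}(\CC)$, which is ROG by repeated use of Lemma \ref{attach}. For non-real $\lambda_1,\dots,\lambda_k$ attach the subspaces $p\,\CC$, where $p$ runs through $e_1$, $e_{k+1}$, and $e_t+e_{t+1}$, $\lambda_te_t+e_{t+1}$ for $t=1,\dots,k$. The set $Z(K)$ is a union of complex planes. The plane $\spa\{e_t,e_{t+1}\}$ meets the others in four lines, with projective coordinates $\infty,0,1,\lambda_t$. Each remaining plane meets the others in one line. Hence the set of the numbers
\[ J(\lambda_t)=\frac{(\lambda_t^2-\lambda_t+1)^3}{\lambda_t^2(\lambda_t-1)^2}, \]
the classical invariants of these unordered quadruples, is an isomorphism invariant of $K$.

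Replacing one $\lambda_t$ by $\bar\lambda_t$ gives a linearly isomorphic cone. Indeed, conjugate the entries $(t,t+1)$ and $(t+1,t)$ of $C$, and replace the column $(\lambda_te_t+e_{t+1})w$ of $B$ by $(\bar\lambda_te_t+e_{t+1})w$. This linear bijection matches the rank 1 elements of the two cones. If the $J(\lambda_t)$ are distinct points of the open upper half-plane, then the $2^k$ cones so obtained have different invariants. For $k\ge2$, allowing a transposition of the whole cone still leaves $2^{k-1}>1$ classes.
\end{example}

\begin{example}
{\it There is a continuum of linearly isomorphic, pairwise non-isomorphic quaternionic ROG cones of degree 3.}

For $\theta\in[0,\pi/2]$ let $K_\theta$ arise from $\Her_+^1(\HH)$ by attaching the subfields $P_1=\RR+\RR{\bf i}$ and $P_2=\RR+\RR({\bf i}\cos\theta+{\bf j}\sin\theta)$. Positive semi-definiteness depends only on the diagonal entries and on $|b_1|,|b_2|$, so all $K_\theta$ are linearly isomorphic. The two prime components live on the planes $\spa\{e_1,e_{1+l}\}$, $l=1,2$. A matrix $T$ satisfies $TXT^*=X$ on the $l$-th component if and only if $T=\diag(\alpha,\alpha)$ with $\alpha\in P_l$, $|\alpha|=1$. Restricting to the common line $e_1\HH$, we obtain two circle groups of quaternions. An isomorphism of cones conjugates this unordered pair of groups by a single quaternion, so it preserves the angle $\theta$ between their axes.

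In degree 2 there is no such example, because any two real subspaces of $\HH$ of equal dimension are related by a map $v\mapsto\alpha v\beta$.
\end{example}

\begin{example}
{\it There are two linearly isomorphic prime quaternionic ROG cones which are not isomorphic.}

Let $p_0,\dots,p_4\in\HH$ be the vertices of a 4-simplex with ten different edge lengths. To $\Her_+^2(\HH)$ attach, for each edge $l=\{a,b\}$, the real plane $P_l$ spanned by $(p_a,1)^T$ and $(p_b,1)^T$. Call the resulting cone $K$, and let $K'$ be built in the same way from $\bar p_0,\dots,\bar p_4$. Every rank 1 matrix in either cone equals $zz^*$ for a vector $z$ whose entries, except the first, are real. For such vectors $(zz^*)^T=\bar z\bar z^*$. So transposition is a linear isomorphism of $K$ onto $K'$.

The cones are prime. If $Z(K)\subset H_1\cup H_2$, then each real space $P_l+\RR e_{2+l}$ lies in one of the $H_i$, and its quaternionic span contains $\HH^2$. If $\dim(H_1\cap H_2)\le1$, then all these spaces lie in the same $H_i$, which is therefore not proper.

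Suppose that $K'=AKA^*$. The sets $(P_l+\RR e_{2+l})\HH$ have real dimension at most 6, so $\HH^2$ is the only quaternionic plane in $Z(K)$ and in $Z(K')$. Hence $A$ preserves it and induces a fractional linear map of $\HH\cup\{\infty\}$. The closure of $Z(K)\setminus\HH^2$ meets this projective line in $\infty$ and the ten real lines through the edges of the simplex. All ten lines pass through $\infty$, four pass through each vertex, and there are no other intersections. So the induced map fixes $\infty$ and takes the vertices of the first simplex to those of the second. It is thus a similarity $q\mapsto\alpha q\beta+\gamma$, which preserves orientation. Since the edge lengths are distinct, it takes each $p_a$ to $\bar p_a$. So it is the map $q\mapsto\bar q$, which reverses orientation, a contradiction.
\end{example}

\section{Conclusions and open questions}

The convex geometry of a real ROG cone determines its matrix structure, even if one allows other scalars and powers of the determinant (Corollary \ref{cor_real}). Over $\CC$ and $\HH$ this is false, and Theorem \ref{main} lists all reasons. A prime component with algebra $\CC$ has two complex representations, a prime component with algebra $\HH\oplus\HH$ has two quaternionic ones, and over $\HH$ the non-real components can be rotated against each other.

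Two questions are left open. The first is to find a geometric criterion which distinguishes the prime cones with algebra $\HH\oplus\HH$ from those with algebra $\HH$. The second concerns ROG sections of the cone of $3\times3$ octonionic matrices, to which our arguments do not apply because they use associativity.

\appendix

\section{Linear factors of quadratic maps}

This appendix supplies the remaining case of Lemma \ref{transfer}. The lemma is a matrix version of a fact known from the factorization of quaternionic polynomials, see \cite{HSS}: if there is no real factor, then a linear right factor is determined by its norm, up to a constant on the left. For a Euclidean space $V$, call a linear map $g:V\to\EE^{r\times r}$ {\it isometric} if $g(v)^*g(v)=|v|^2I$ for all $v$.

\begin{lemma}\label{factor}
Let $V,V'$ be nonzero Euclidean spaces, and let $Q:V\to V'$ be a homogeneous quadratic map which is not of the form $Q(v)=|v|^2a$. Then there is a linear map $\tau:V\otimes V\to V'\otimes V'$, depending only on $Q$, with the following property. Let $g:V\to\EE^{r\times r}$ and $h:V'\to\EE^{r\times r}$ be isometric, and let $h(Q(v))=m(v)g(v)$ for a linear map $m$. Then $g(v)^*g(v')=\Gamma(\tau(v\otimes v'))$ for all $v,v'\in V$, where $\Gamma$ is the linear map with $\Gamma(w\otimes w')=h(w)^*h(w')$.
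\end{lemma}

\begin{proof}
The assumption implies $\dim V\ge2$. For an orthonormal pair $v,v'$ put
\[ p=Q(v)-Q(v'),\qquad q=Q(v+v')-Q(v)-Q(v'),\qquad J=g(v)^*g(v'). \]
The matrices $g(v),g(v')$ are unitary, and $J^*=-J$ by polarization. So $g(v)J=g(v')$ and $g(v')J=-g(v)$. Therefore
\[ h(p)J=\big(m(v)g(v)-m(v')g(v')\big)J=m(v)g(v')+m(v')g(v)=h(q). \]
If $p\ne0$, then it follows that $J=|p|^{-2}\,\Gamma(p\otimes q)$.

The vector $p$ does not vanish for all orthonormal pairs. Otherwise every scalar component of $Q$ would be a quadratic form with equal eigenvalues, and $Q(v)=|v|^2a$. The orthonormal pairs form a real analytic manifold. It is connected if $\dim V\ge3$, and if $\dim V=2$ its two components are exchanged by $v'\mapsto-v'$, which preserves $p$. So the pairs with $p\ne0$ are dense. Hence the tensors $v\otimes v'$ of these pairs, together with the tensors $v\otimes v$ for unit $v$, span $V\otimes V$. Choose a basis among them. On this basis set $\tau(v\otimes v')=|p|^{-2}\,p\otimes q$ and $\tau(v\otimes v)=w\otimes w$, where $w\in V'$ is a fixed unit vector.
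\end{proof}

\section{Separated coordinates}

The following combinatorial fact was used in Lemma \ref{root}.

\begin{lemma}\label{cross}
Let $N$ be a finite set, and let $M\subset\FF^N$ be a set on which every coordinate is defined. Join distinct $i,j\in N$ by an edge unless there are $a,b\in\FF$ such that every $y\in M$ satisfies $y_i=a$ or $y_j=b$. If this graph is disconnected, then there are a partition of $N$ into nonempty sets $P,Q$ and a vector $c\in\FF^N$ such that every $y\in M$ satisfies $y_P=c_P$ or $y_Q=c_Q$.
\end{lemma}

\begin{proof}
For $i,j$ in different components choose $a_{ij},a_{ji}$ such that $y_i=a_{ij}$ or $y_j=a_{ji}$ for all $y\in M$. Let $j,j'$ be adjacent, and let $i$ lie in another component. If $a_{ij}\ne a_{ij'}$, then every $y\in M$ satisfies $y_j=a_{ji}$ or $y_{j'}=a_{j'i}$, contrary to adjacency. So $a_{ij}$ depends only on $i$ and the component of $j$. For distinct components $I,J$ we thus get vectors $a_{IJ}\in\FF^I$, $a_{JI}\in\FF^J$ such that
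\[ y_I=a_{IJ}\quad\mbox{or}\quad y_J=a_{JI}\qquad\mbox{for all }y\in M. \]
Fix distinct components $I,J_0$. Put $c_I=a_{IJ_0}$, and $c_J=a_{JI}$ for all components $J\ne I$. Let $P$ be the union of the components $J\ne I$ with $a_{IJ}=c_I$, and let $Q=N\setminus P$. Suppose that $y\in M$ and $y_P\ne c_P$. Then $y_I=c_I$. For every component $J\ne I$ in $Q$ we therefore have $y_I\ne a_{IJ}$, and hence $y_J=c_J$. Thus $y_Q=c_Q$.
\end{proof}

\end{document}
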